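\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}
\begin{document}

\noindent{\sf\LARGE Bounding a high moment by a low one:\\[1mm]
statistics better than the median}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\head{Abstract.} {\small Let $k>\delta>0$. The median $T$ of
$n\ge 2\lceil k/\delta\rceil-1$ independent copies of $X$ is known to satisfy
$\|T-\theta\|_k\le C\|X-\theta\|_\delta$ for every distribution and every real $\theta$.
We ask how small $C$ can be when $T$ may be any statistic. For $\delta>1$ the least
constant exceeds $1$ by a quantity of exact order $k^2/(n(k+\log n))$, uniformly in $k$
and $n$. For statistics that stay between the smallest and the largest observation the
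order is $k/n$; the logarithm is gained by an $L$-statistic with coefficients of both signs.
For $\delta\le1\le k$ an $L$-statistic is exactly optimal at each sample size. The least
constant then tends to $2^{1/\delta-1}$, while no single order statistic does
asymptotically better than $2^{1/\delta}$. For $k\le1$ and large $n$ the least constant
equals $2^{1/\delta-1/k}$, if randomization is allowed.}

\medskip
\noindent{\bf MSC:} 62G30, 60E15, 62C20.

\bigskip
\noindent Consider a sample $X_1,\dots,X_n$ of independent copies of a real random variable
$X$, arranged increasingly as $X_{1:n}\le\dots\le X_{n:n}$. Throughout,
$$
k>\delta>0,\qquad \rho=k/\delta,\qquad r=\lceil\rho\rceil\ge2,\qquad
\|Z\|_k=(\E|Z|^k)^{1/k}.
$$
\citet{gri} bounded $\E|X_{i:n}|^k$ by a multiple of $(\E|X|^\delta)^\rho$ when
$n\ge2\rho+1$ and $\rho\le i\le n-\rho+1$. Order statistics commute with shifts, so for
$T=X_{i:n}$ her theorem gives
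\begin{equation}\label{main}
\|T-\theta\|_k\le C\,\|X-\theta\|_\delta
\quad\text{for every law of $X$ and every }\theta\in\mathbb R,
\end{equation}
and for the median $C$ stays bounded as $n$ grows. In other words, $n$ estimates of an
unknown $\theta$, of unknown bias and accuracy, can be merged into one whose error has a
higher moment. The price is the factor $C$. How small can this price be, and which
statistics should replace the median?

By a statistic we mean a Borel function of the sample and, possibly, of an independent
uniform random variable. It may depend on $n,k,\delta$, but not on $\theta$ or on the law
of $X$. Let $C_n=C_n(k,\delta)$ be the infimum of the $C$ for which some statistic
satisfies~\eqref{main}. Let $C_n^*$ be the same infimum over statistics with
$X_{1:n}\le T\le X_{n:n}$. Both are finite exactly when $n\ge2r-1$ (Lemma~1), and
{\it we assume $n\ge 2r-1$ in all three theorems}.

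\head{Theorem 1.} {\it Let $\delta>1$. Then
$$
C_n-1\asymp\frac{k^2}{n(k+\log n)},\qquad\qquad C_n^*-1\asymp\frac kn,
$$
where $\asymp$ means that the ratio of the two sides lies between positive constants
depending only on $\delta$. Both upper bounds are achieved by $L$-statistics.}

\head{Consequence.} {\it Fix $k>\delta>1$. For all large $n$ some $L$-statistic
satisfies~\eqref{main} with a smaller constant than any statistic confined to
$[X_{1:n},X_{n:n}]$.}

\bigskip
For $\delta\le1$ the answer has a different form. Call real numbers $w=(w_0,\dots,w_n)$ a
{\it weight sequence} if $w_0=0$ and $w_j+w_{n-j}=1$ for all $j$; monotonicity is not
required. Let $B$ be binomial with parameters $n$ and $p$, let $q=1-p$, and put
$$
L_w=\sum_{i=1}^n(w_i-w_{i-1})X_{i:n},\qquad W(p)=\E\,w_B .
$$
For $0\le a<n/2$ define the weight sequence $w^a$ by
$$
w^a_j=\min\Bigl\{1,\frac{(j-a)_+}{n-2a}\Bigr\}.
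$$
Then $L_{w^a}$ is the mean trimmed by $a$ observations at each end, with fractional end
coefficients if $a$ is not an integer.

\head{Theorem 2.} {\it {\rm(a)} If $\delta\le1\le k$, then
$$
C_n=\min_w\ \sup_{0<p\le1}\ p^{-1/\delta}\|w_B\|_k ,
$$
the minimum being taken over weight sequences. For a minimizing $w$, the statistic $L_w$
satisfies~\eqref{main} with $C=C_n$.

{\rm(b)} If $\delta=1$, then $(k-1)/(7n)\le C_n-1\le 80k/n$.

{\rm(c)} If $\delta<1<k$ are fixed and $n\to\infty$, then
$$
C_n=2^{1/\delta-1}\Bigl(1+\frac{k-1}{2\delta^2n}+o(1/n)\Bigr).
$$
The best constant of the trimmed mean that retains the central fraction $\delta$ of the
sample has the same expansion.

{\rm(d)} If $k\le1$ and $n\ge2\rho^2/\min(1,\rho-1)$, then $C_n=2^{1/\delta-1/k}$. This
value is attained by an order statistic of random rank, and for $k=1$ also by a trimmed
mean.}

\head{Theorem 3.} {\it Let $\delta\ge1$, let $\rho=r$ be an integer, and put
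$\Lambda=\binom nr\big/\binom{n-r+1}{r}$. Then
$$
\E\,\Bigl|\frac1{n-2r+2}\sum_{i=r}^{n-r+1}X_{i:n}\Bigr|^k
\le\Lambda\,\bigl(\E|X|^\delta\bigr)^{r},
\qquad\text{and}\qquad \frac{\Lambda}{e\sqrt r}\le C_n^{\,k}\le\Lambda .
$$}

\bigskip
That inner order statistics have more moments than their parent goes back to \citet{sen}.
The closest earlier work is \citet{pap}, where the best constants are found for a single
order statistic of a nonnegative sample. \citet{lpt} proved a moment bound of this kind
for the median and used it to merge randomized estimates. We know of no earlier
optimization over the statistic. A single order statistic is far from optimal: if
$i\ge(n+1)/2$, $\theta=0$ and $X$ is Bernoulli with fixed $p>1/2$, then
$\|X_{i:n}\|_k\to1$ while $\|X\|_\delta=p^{1/\delta}$. By symmetry, the constant of every
$X_{i:n}$ in~\eqref{main} is at least $2^{1/\delta}-o(1)$ as $n\to\infty$.

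For $\delta>1$ the mere convergence $C_n\to1$ can be obtained by applying the known bounds
to the median of block means. That estimator, the trimmed mean \citep{oor} and the
estimator of \citet{lv} all stay within the range of the sample, so by Theorem~1 none of
them improves on the order $k/n$. The device of gaining a logarithm by unbiased estimation
of a polynomial of degree about $\log n$ is borrowed from work on entropy and support
size; see \citet{jvhw}, \citet{wy} and, for the discovery of that phenomenon, \citet{vv}.
We do not determine whether $(C_n-1)\,n\log n$ converges.

\bigskip
The proofs begin with two lemmas. All our lower bounds come from the first, and so use
Bernoulli samples only.

\head{Lemma 1.} {\it If $n\le2r-2$, then $C_n=\infty$; otherwise
$1\le C_n\le C_n^*<\infty$. If $k\ge1$ and $T$ satisfies~\eqref{main}, then there is a
weight sequence with $w_j=0$ for $j<r$ and
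\begin{equation}\label{bern}
\|w_B-\theta\|_k\le C\bigl(p|1-\theta|^\delta+q|\theta|^\delta\bigr)^{1/\delta}
\qquad(0\le p\le1,\ \theta\in\mathbb R).
\end{equation}
If $X_{1:n}\le T\le X_{n:n}$, then in addition $0\le w_j\le1$.}

\head{Proof.} Let $T$ satisfy~\eqref{main} and let $X$ be Bernoulli with parameter $p$.
If $x\in\{0,1\}^n$ has $j$ ones, then $\theta=0$ gives
$p^jq^{n-j}\E|T(x)|^k\le C^kp^\rho$. Letting $p\to0$, we find that $T(x)=0$ a.s.\ if $j<r$.
Likewise $T(x)=1$ a.s.\ if $n-j<r$. For $n\le2r-2$ and $j=\lfloor n/2\rfloor$ these
conclusions contradict each other. The choice $X\equiv1$, $\theta=0$ gives $C\ge1$.

If $n\ge2r-1$, at least $r$ observations are as far from $\theta$ as $X_{r:n}$ is.
Hence, as in \citet{pap},
$|X_{r:n}-\theta|^{r\delta}\le\sum_{|I|=r}\prod_{i\in I}|X_i-\theta|^\delta$.
Taking expectations shows that $C_n^*<\infty$.

Now let $k\ge1$. The numbers $w_j=\E(T\mid X_1+\dots+X_n=j)$ do not depend on $p$, and
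they satisfy~\eqref{bern} by Jensen's inequality. So do the numbers $1-w_{n-j}$, as one
sees by replacing $(p,\theta)$ with $(q,1-\theta)$. The average of the two sequences has
all the stated properties. \hfill$\square$

\bigskip
For any weight sequence the coefficients of $L_w$ are symmetric and add up to $1$. Thus
$L_w$ commutes with affine maps, and it suffices to check~\eqref{main} at $\theta=0$. The
$j$ largest observations carry total coefficient $w_j$, as do the $j$ smallest. Therefore
\begin{equation}\label{layer}
L_w=\int_0^\infty w_{N_+(t)}\,dt-\int_0^\infty w_{N_-(t)}\,dt ,
\end{equation}
where $N_\pm(t)=\#\{i:\pm X_i>t\}$ is binomial with parameters $n$ and
$p_\pm(t)=\Prob(\pm X>t)$.

\head{Lemma 2.} {\it Let $w$ be a weight sequence.

{\rm(a)} If $\delta\le1\le k$ and $\|w_B\|_k\le Cp^{1/\delta}$ for all $p$, then $L_w$
satisfies~\eqref{main}.

{\rm(b)} If $w$ is nondecreasing and $W(p)\le C^kp^\rho$ for all $p$, then $X_{I:n}$
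satisfies~\eqref{main}, where $I$ is independent of the sample and $\Prob(I\le j)=w_j$.}

\head{Proof.} Put $S(t)=\Prob(|X|>t)=p_+(t)+p_-(t)$. We use the classical inequality
\begin{equation}\label{hlp}
\int_0^\infty\kappa t^{\kappa-1}S(t)^{\kappa/\delta}\,dt\le\|X\|_\delta^\kappa
\qquad(\kappa\ge\delta);
\end{equation}
cf.\ \citet[Corollary~2]{pap}. To verify it, note that
$\Psi(t)=\int_0^t\delta u^{\delta-1}S(u)\,du\ge t^\delta S(t)$, so the integrand is at most
the derivative of $\Psi^{\kappa/\delta}$.

In case (a), apply Minkowski's inequality to~\eqref{layer} and then~\eqref{hlp} with
$\kappa=1$:
$$
\|L_w\|_k\le C\int_0^\infty\bigl(p_+^{1/\delta}+p_-^{1/\delta}\bigr)dt
\le C\int_0^\infty S^{1/\delta}dt\le C\|X\|_\delta .
$$
In case (b), $\Prob(|X_{I:n}|>t)=W(p_+(t))+W(p_-(t))\le C^kS(t)^\rho$, and we
apply~\eqref{hlp} with $\kappa=k$. A shift gives any other $\theta$. \hfill$\square$

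\bigskip
We prove Theorem~3 first, since the other two theorems use it.

\head{Proof of Theorem 3.} The statistic in question is $L=L_w$ with $w=w^{r-1}$. For
$r\le j\le n-r+1$ and $0\le i<r$, the ratio $(j-i)/(n-r+1-i)$ is at least
$(j-r+1)/(n-2r+2)=w_j$. Multiplying over $i$ gives
$$
w_j^{\,r}\le\binom jr\Big/\binom{n-r+1}r ,
$$
which is trivially true for the other $j$ as well. Since $\E\binom Br=\binom nrp^r$, we get
$\|w_B\|_r\le\Lambda^{1/r}p$. By Lemma~2(a), $\|L\|_r\le\Lambda^{1/r}\E|X|$ for every law.
Let $L^+$ and $L^-$ be the same trimmed mean computed from the samples $(X_i)_+^\delta$ and
$(-X_i)_+^\delta$. By convexity $|L|^\delta\le L^++L^-$. Hence
$\bigl\||L|^\delta\bigr\|_r\le\Lambda^{1/r}\E|X|^\delta$, which proves the upper bounds.

For the lower bound, the sequence of Lemma~1 has $w_{n-r+1}=1$. So~\eqref{bern} with
$\theta=0$ gives
$$
C^k\ge\binom n{r-1}p^{n-2r+1}q^{r-1}=\Lambda\binom{n-r}{r-1}q^{r-1}p^{n-2r+1}
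$$
for $0<p\le1$, and by continuity for $p=0$. Put $j=r-1$ and $q=j/(n-r)$. Since $i!\,e^i/i^i$
increases with $i$, the binomial probability on the right is at least
$j^je^{-j}/j!\ge1/(e\sqrt j)$. \hfill$\square$

\bigskip
If $n\ge4r$, each factor of $\Lambda=\prod_{i<r}(n-i)/(n-r+1-i)$ is at most $1+2r/n$. If
$n<4r$, then $\Lambda^{1/r}\le en/r<11$. As $k\le r\delta$, Theorem~3 therefore gives, for
integer and noninteger $\rho$ alike,
\begin{equation}\label{trim}
C_n\le C_n^*\le\Lambda^{1/r}\le1+40r/n\le1+80k/n\qquad(\delta\ge1).
\end{equation}

To improve on~\eqref{trim} we need weights that ignore the extreme observations but have
much less bias than trimming produces.

\head{Lemma 3.} {\it Let $m\ge2$ and $s\ge1$ be integers, $\ell=ms$, $D=e^{9\ell}$, and let
$n\ge D$. There is a weight sequence such that $w_j=0$ for $j<m$ and, for all $j$ and $p$,
$$
\Bigl|w_j-\frac jn\Bigr|\le\frac Dn,\qquad
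|W(p)-p|\le\min\Bigl(3p,\ \frac{192\,m}{ns}\Bigr).
$$}

\head{Proof.} Let $\mathcal T_s$ be the Chebyshev polynomial of degree $s$. Define the
polynomials
$$
H(x)=\frac{1-\mathcal T_s(1-2x)}{2s^2x},\qquad
G=\sum_{i=m}^{2m-1}\binom{2m-1}iH^i(1-H)^{2m-1-i}.
$$
Since $H(\sin^2\varphi)=\sin^2(s\varphi)/(s\sin\varphi)^2$, we have $H(0)=1$ and
$0\le H(x)\le\min(1,1/(s^2x))$ on $[0,1]$. The polynomial $1-G$ is divisible by $(1-H)^m$,
hence by $x^m$. On $[0,1]$ the value of $G$ is a binomial tail probability, so Markov's
inequality gives
\begin{equation}\label{G}
0\le G(x)\le\min\bigl(1,\,2/(s^2x)\bigr)\qquad(0\le x\le1).
\end{equation}
The recurrence for $\mathcal T_s$ shows that $|\mathcal T_s(\zeta)|\le7^s$ for complex
$|\zeta|\le3$. By the maximum principle, $|H|\le7^s$ on the closed unit disc, and there
$|G|\le(|H|+|1-H|)^{2m-1}\le21^{2\ell}$.

Put $h=48\ell/n\le1$ and $R(z)=\sum_{j=0}^{m-2}\binom{n-1}jz^j$, and define
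$v_0,\dots,v_n$ by
$$
\sum_{j=0}^n\binom njv_jz^j=zR(z)\,G(z/h).
$$
The degree of the right side is at most $m-1+(2m-1)(s-1)<2\ell$. Thus $v_j=0$ for
$j\ge2\ell$, and $v_j=j/n$ for $j<m$. On the circle $|z|=\ell/n$ the right side is at most
$(\ell/n)e^\ell21^{2\ell}$ in modulus. Also $\binom nj\ge(n/(2\ell))^j$ for $j<2\ell$. By
Cauchy's estimate,
$$
|v_j|\le\frac\ell n\,(4\cdot21^2e)^\ell\le\frac Dn\le1 .
$$

Let $V(p)=\E v_B$ and $z=p/q$. We claim that
\begin{equation}\label{V}
|V(p)|\le\min\bigl(p,\ 96m/(ns)\bigr).
\end{equation}
If $z\le h$, write $V(p)=p\,q^{n-1}R(z)G(z/h)$. Here $0\le q^{n-1}R(z)\le1$, so~\eqref{G}
gives $0\le V(p)\le\min(p,2h/s^2)$, which is~\eqref{V}. If $z>h$, or $p=1$, then
$p\ge h/2=24\ell/n$ and
$\Prob(B<2\ell)\le4^\ell\,\E2^{-B}\le4^\ell e^{-12\ell}$. Hence
$|V(p)|\le e^{-\ell}/n\le1/(n\ell)$, and~\eqref{V} holds again.

Finally set
$$
w_j=j/n-v_j+v_{n-j}.
$$
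We have $v_{n-j}=0$ for $j\le n/2$. So $w$ is a weight sequence, $w_j=0$ for $j<m$, and
$|w_j-j/n|\le D/n$. Moreover $W(p)-p=V(q)-V(p)$, and
$|V(q)|=|\E v_{n-B}|\le\Prob(B>n/2)\le2p$. Together with~\eqref{V} at $p$ and at $q$, this
gives the last assertion. \hfill$\square$

\head{Proof of Theorem 1.} In this proof $A$ and $c$ denote positive constants that depend
only on $\delta$ and may change from one step to the next.

\medskip\noindent{\it Upper bounds.} The bound for $C_n^*$ is~\eqref{trim}. Put
$\gamma=(\min(\delta,2)-1)/72$, and let $n_0$ be a large number depending only on $\delta$.
If $n<n_0$ or $3k>\gamma\log n$, then $k+\log n\le Ak$, and~\eqref{trim} gives the bound for
$C_n$ too.

Suppose then that $n\ge n_0$ and $3k\le\gamma\log n$. Inequality~\eqref{main} becomes
stronger when $\delta$ is lowered or $k$ is raised. So we may assume $\delta\le2$ and
replace $k$ by the least even integer $m\ge k$; note that $m\le3k$. Apply Lemma~3 with
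$s=\lfloor\gamma m^{-1}\log n\rfloor\ge1$, and write $L=L_w$. Then
\begin{equation}\label{par}
D\le n^{(\delta-1)/8},\qquad
\beta:=\frac{192\,m}{ns}\le\frac{Ak^2}{n\log n}.
\end{equation}

For $j\ge m$ we have $|w_j|\le Dj/n$ and $j^m\le m^m\binom jm$. It follows that
$$
\E|w_B|^m\le(Dm/n)^m\binom nmp^m\le(eDp)^m .
$$
Also $\|B/n-p\|_m\le\sqrt{m/n}$, by symmetrization and Khintchine's inequality. Hence
\begin{equation}\label{wB}
\|w_B-p\|_m\le\min\bigl(4Dp,\ 2\sqrt{m/n}\,\bigr).
\end{equation}

Let $X$ be nondegenerate with $\|X\|_\delta<\infty$, the other cases being trivial. Put
$\mu=\E X$ and $Y=X-\mu$. Apply~\eqref{layer} to the sample $X_i-\mu$. For this sample
$\int p_+=\int p_-$, so
$$
L-\mu=\int_0^\infty(w_{N_+(t)}-p_+(t))\,dt-\int_0^\infty(w_{N_-(t)}-p_-(t))\,dt .
$$
Split both integrals at any $\tau>0$. Lemma~3 and~\eqref{wB} give, respectively,
\begin{align}
|\E L-\mu|&\le2\tau\beta+3\,\E(|Y|-\tau)_+ ,\label{bias}\\
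\|L-\mu\|_m&\le4\tau\sqrt{m/n}+4D\,\E(|Y|-\tau)_+ .\notag
\end{align}
In the second line take $\tau=n^{1/4}\|Y\|_\delta$ and use
$(|Y|-\tau)_+\le\tau^{1-\delta}|Y|^\delta$. By~\eqref{par},
\begin{equation}\label{fluct}
\|L-\mu\|_m\le\alpha\|Y\|_\delta,\qquad \alpha=8\sqrt m\,n^{-(\delta-1)/8}.
\end{equation}
Since $m\le\log n$, the choice of $n_0$ makes $m\alpha^2$ as small as we please. In
particular $\alpha\le1/4$.

If $\|X\|_\delta\ge2|\mu|$, then $\|L\|_m\le|\mu|+2\alpha\|X\|_\delta\le\|X\|_\delta$.
Otherwise rescale so that $\mu=1$ and $1\le\|X\|_\delta<2$. For all real $y$,
$$
|1+y|^\delta-1-\delta y\ge c\min(y^2,|y|^\delta),
$$
because the quotient of the two functions is continuous and positive for $y\ne0$ and has
positive limits at $0$ and $\pm\infty$. With $\Delta=\E\min(Y^2,|Y|^\delta)$ we obtain
\begin{equation}\label{gap}
\|X\|_\delta^2\ge\|X\|_\delta^\delta\ge1+c\Delta .
\end{equation}
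So $\Delta\le3/c$, and $\|Y\|_\delta^2\le(\Delta^{1/2}+\Delta^{1/\delta})^2\le A\Delta$.
For $\tau\ge1$ we also have $\E(|Y|-\tau)_+\le\tau^{1-\delta}\Delta$.

Let $Z=L-1$, so that $\|Z\|_m\le3\alpha<1$. By H\"older's inequality, the second derivative
of $t\mapsto\|1+tZ\|_m^2$ on $[0,1]$ is at most $2(m-1)\|Z\|_m^2$. Taylor's
formula, \eqref{bias} and~\eqref{fluct} now give, for $\tau\ge1$,
$$
\|L\|_m^2\le1+2\E Z+m\|Z\|_m^2
\le1+4\tau\beta+\bigl(6\tau^{1-\delta}+Am\alpha^2\bigr)\Delta .
$$
Choose $\tau$ and $n_0$, depending only on $\delta$, so that the last bracket is at most the
constant $c$ in~\eqref{gap}. Then $\|L\|_m^2\le(1+4\tau\beta)\|X\|_\delta^2$. Thus $L$
satisfies~\eqref{main} with $C=1+2\tau\beta$. Since $k\le\log n$ here, \eqref{par} gives the
required bound.

\medskip\noindent{\it Lower bounds.} We return to arbitrary $k>\delta>1$. Let $T$
satisfy~\eqref{main} with $C=1+\eps$. As $k/n\le\delta$, we may assume $0<\eps\le1$. Take
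$w$ from Lemma~1. For $0<|y|\le1$, put $\theta=-1/y$ in~\eqref{bern} and multiply by $|y|$:
$$
1+yW(p)\le(1+\eps)\bigl(q+p(1+y)^\delta\bigr)^{1/\delta}\le(1+\eps)(1+py+Apy^2).
$$
Hence $y(W(p)-p)\le2\eps+2Apy^2$. Choosing $y=\pm\min(1,\sqrt{\eps/p})$, we get
\begin{equation}\label{close}
|W(p)-p|\le A\bigl(\eps+\sqrt{\eps p}\,\bigr)\qquad(0\le p\le1).
\end{equation}
On the other hand, the polynomial $W$ is divisible by $p^r$. We show that these two facts
are incompatible when $\eps$ is too small. Since $k/\delta\le r\le2k$, we may work with $r$
in place of $k$.

Suppose first that $X_{1:n}\le T\le X_{n:n}$, so that $w_j\ge0$. Put $p_1=r/(2n)\le1/2$. If
$\eps>p_1$ there is nothing to prove. Otherwise $W(p_1)\le Ap_1$ by~\eqref{close}. Let
$p=tp_1$ with $0<t\le1/2$. For $j\ge r$, replacing $p_1$ by $p$ multiplies $\Prob(B=j)$ by
at most $t^r(1-p_1)^{-n}\le(2t)^r\le4t^2$. Therefore $W(p)\le4At\,p\le p/2$ for a suitable
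$t=t(\delta)$. Now~\eqref{close} forces $\eps\ge cp$, which is the lower bound for $C_n^*$.

Let $T$ now be arbitrary. For $p=j/n$ we have $\Prob(B=j)\ge1/(n+1)$, so~\eqref{bern} with
$\theta=0$ gives $|w_j|\le2(n+1)$. Put $\lambda=r+\log n$ and $b=\lambda/(2n)\le1$. For
complex $z$,
$$
|W(z)|\le2(n+1)\bigl(|z|+|1-z|\bigr)^n\le e^{\lambda+2n|z|}.
$$
Let $J\ge6$ be a number to be fixed later, and let $P$ be the Taylor polynomial of $W$ at
$0$ of order $d=\lceil J\lambda\rceil$. Cauchy's estimates on $|z|=eb$ show that on $[0,b]$
$$
|W-P|\le e^{(1+e)\lambda}\sum_{j>d}e^{-j}\le e^{(4-J)\lambda}\le\frac{e^{6-J}}{n\lambda}.
$$
Put $\eta=\eps+e^{6-J}/(n\lambda)$ and
$$
g(x)=-bx+g_1(x),\qquad g_1(x)=P(bx^2)/x,\qquad M=\max_{[-1,1]}|g|>0 .
$$
Here $g$ is a polynomial of degree less than $2d$, and $g_1$ is divisible by $x^{2r-1}$,
where $2r-1\ge3$. By~\eqref{close},
\begin{equation}\label{gsmall}
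|g(x)|\le A\bigl(\eta/|x|+\sqrt{\eta b}\,\bigr)\qquad(0<|x|\le1,\ x\text{ real}).
\end{equation}

Bernstein's lemma \citep[Chapter~4]{dl} says that a polynomial of degree at most $N$,
bounded by $M$ on $[-1,1]$, is bounded by $M\sigma^N$ on and inside the ellipse with foci
$\pm1$ and sum of semi-axes $\sigma$. Thus, for complex $x$,
$$
|g(x)|\le M\bigl(|x|+\sqrt{1+|x|^2}\,\bigr)^{2d}\le Me^{2d|x|}.
$$
Use Cauchy's estimates on $|x|=r/d$, and put $\xi=e^{-2}r/d\le1$. For $|x|\le\xi$ we find
$$
|g_1(x)|\le Me^{2r}\sum_{j\ge2r-1}e^{-2j}\le M/4 .
$$
At $x=\xi$ this gives $b\xi\le5M/4$. Consequently $|g(x)|\le5M/8+M/4<M$ for
$|x|\le\xi/2$, and the maximum $M$ is attained where $|x|>\xi/2$. By~\eqref{gsmall},
$$
\tfrac45\,b\xi\le M\le A\bigl(2\eta/\xi+\sqrt{\eta b}\,\bigr).
$$
After division by $b\xi$, this shows that $\eta/(b\xi^2)$ is bounded below by a positive
constant depending only on $\delta$. Since $d\le2J\lambda$,
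$$
\eps+\frac{e^{6-J}}{n\lambda}=\eta\ge\frac{c\,r^2}{J^2n\lambda},
$$
with $c$ independent of $J$. Fix $J$ so that $e^{6-J}\le c/(2J^2)$. Then
$\eps\ge c\,r^2/(2J^2n(r+\log n))$, which completes the proof. \hfill$\square$

\bigskip
The Consequence follows by comparing the two estimates of Theorem~1. The $L$-statistic in
it must have a negative coefficient, since otherwise it would lie in $[X_{1:n},X_{n:n}]$.

\head{Proof of Theorem 2.} (a) Inequality~\eqref{bern} with $\theta=0$ shows that $C_n$ is
at least the infimum over $w$, and Lemma~2(a) gives the converse. The supremum is a lower
semicontinuous function of $w$, and its sublevel sets are bounded, as $p=1/2$ shows. So the
infimum is attained.

\medskip
(b) The upper bound is~\eqref{trim}. For the lower bound let $C=1+\eps$, take $w$ from
Lemma~1, and put $p=r/(4n)\le1/4$, so that $\Prob(B\ge r)\le1/4$. We use~\eqref{bern} at
$\theta=1$, then H\"older's inequality, then~\eqref{bern} at $\theta=0$:
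$$
p-\eps\le W(p)\le\|w_B\|_k\,\Prob(B\ge r)^{1-1/k}\le(1+\eps)\,p\,4^{-(1-1/k)} .
$$
Since $1-4^{-t}\ge3t/4$ on $[0,1]$ and $r\ge k$, it follows that
$\eps\ge\frac35p(1-1/k)\ge(k-1)/(7n)$.

\medskip
(c) Take $w$ from Lemma~1, and let $p=(1-y)/2$ with $0<y<1$ and $k'=k/(k-1)$. By symmetry
$W(1/2)=1/2$. Change the parameter from $1/2$ to $p$, and apply H\"older's inequality
and~\eqref{bern}:
$$
\frac12\le Cp^{1/\delta}
\Bigl(\frac{(1-y)^{1-k'}+(1+y)^{1-k'}}2\Bigr)^{n/k'} .
$$
For small $y$ this yields
$$
\log\bigl(2^{1-1/\delta}C\bigr)\ge\frac y\delta-\frac{ny^2}{2(k-1)}+O(ny^4).
$$
The choice $y=(k-1)/(n\delta)$ gives the lower bound.

For the upper bound take $w=w^a$ with $a=(1-\delta)n/2$. Then $w_j=\bar u(j/n)$, where
$u(p)=\frac12+(p-\frac12)/\delta$ and $\bar u=\min(1,u_+)$. The line $u$ is the tangent at
$1/2$ to the strictly convex function $f(p)=2^{1/\delta-1}p^{1/\delta}$. By Lemma~2(a) we
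have to bound $\sup_p\|w_B\|_k/f(p)$.

For $p\le p_0=(1-\delta)/8$ and $a\ge\rho$, Chernoff's inequality gives
$$
\E w_B^k\le\Prob(B\ge a)\le(enp/a)^a\le(e/4)^a(p/p_0)^\rho .
$$
So the ratio tends to $0$ uniformly on $(0,p_0]$. On $[p_0,1]$ it tends uniformly to the
continuous function $\bar u/f$, which is less than $1$ except at $1/2$. Thus only an
arbitrarily small neighbourhood of $1/2$ matters. There $w_B=u(p)+(B/n-p)/\delta$ outside
an event of exponentially small probability, and Taylor's formula gives, uniformly in $p$,
$$
\|w_B\|_k=u(p)+\frac{(k-1)pq}{2\delta^2n\,u(p)}+o(1/n).
$$
It remains to note that $u\le f$ and that $pq/(u(p)f(p))\to1$ as $p\to1/2$.

\medskip
(d) Let $X$ be Bernoulli with parameter $1/2$. Since $k\le1$, inequality~\eqref{main} at
$\theta=0$ and $\theta=1$ gives
$1\le\E|T|^k+\E|1-T|^k\le2^{1-\rho}C^k$. This is the lower bound. By Lemma~2, it remains to
find $a$ such that $W(p)\le2^{\rho-1}p^\rho$ for $w=w^a$.

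The derivative $W'(1/2)=n2^{1-n}\sum_j\binom{n-1}j(w_{j+1}-w_j)$ is continuous in $a$. For
$a=r-1$ it is at most $n/(n-2r+2)\le\rho$, by the assumption on $n$. For $a=(n-1)/2$ it
equals $n2^{1-n}\binom{n-1}{\lfloor n/2\rfloor}\ge\sqrt{n/2}\ge\rho$. Fix
$a\in[r-1,(n-1)/2]$ with $W'(1/2)=\rho$. We have
$$
pW'(p)-\rho W(p)=\sum_{j>a}\binom njp^jq^{n-j}w_j(t_j-\rho),\qquad
t_j=j\Bigl(1-\frac{w_{j-1}}{w_j}\Bigr).
$$
For the first index $j_0=\lfloor a\rfloor+1$ we have $t_{j_0}=j_0\ge\rho$. For
$j_0<j\le n-a$ we have $t_j=j/(j-a)$. For the next index $0\le t_j\le j/(j-a)$, and after
that $t_j=0$. So $t_j$ is nonincreasing for $j>j_0$, and there is an index $j_1$ such that
$t_j\ge\rho$ for $j_0\le j\le j_1$ and $t_j\le\rho$ for $j>j_1$. It follows that
$$
\frac{pW'(p)-\rho W(p)}{p^{j_1}q^{n-j_1}}
=\sum_{j>a}\binom njw_j(t_j-\rho)\Bigl(\frac pq\Bigr)^{j-j_1}
$$
is nonincreasing on $(0,1)$. It vanishes at $p=1/2$, because $W(1/2)=1/2$. Hence
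$p^{-\rho}W(p)$ is largest at $p=1/2$, where it equals $2^{\rho-1}$. \hfill$\square$

\head{Remark.} The value of $C_n$ is unchanged for $X$ and $\theta$ in $\mathbb R^N$, if
errors are measured in the $\ell_s$ norm $|\cdot|_s$ with $\max(1,\delta)\le s\le k$.
Indeed, apply a statistic satisfying~\eqref{main} to each coordinate. Minkowski's
inequality, used twice, gives
$$
\bigl\||T-\theta|_s\bigr\|_k\le\Bigl(\sum_i\|T^{(i)}-\theta^{(i)}\|_k^s\Bigr)^{1/s}
\le C\Bigl(\sum_i\|X^{(i)}-\theta^{(i)}\|_\delta^s\Bigr)^{1/s}
\le C\bigl\||X-\theta|_s\bigr\|_\delta .
$$
Restricting $X$ and $\theta$ to a coordinate axis shows that no smaller constant is
possible.

\end{document}
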